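\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\bz}{\mathbf z}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Three Barriers and the Edge Phase Transitions\\ of Bootstrapped Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie showed that the largest eigenvalue of a high-dimensional sample covariance matrix, reweighted by i.i.d.\ multipliers, has a Fr\'echet, Gumbel, Weibull or Gaussian limit, according to the upper tail of the multipliers. We derive all four limits, unconditionally and conditionally on the data, from one elementary lemma. The lemma adds the observations one at a time and follows three real points at which the trace of the resolvent is held fixed. The gaps between these points control the resolvent, so no local law is needed. We also show that the Weibull criterion needs a sign condition that is missing from its original statement.
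\end{abstract}

\section{Introduction}

The bootstrap \cite{Efron} estimates the law of a statistic by recomputing it on reweighted data. When the dimension $p$ is comparable to the sample size $n$, it can fail badly for the top eigenvalue of a covariance matrix \cite{EKP}. Given observations $\Sigma^{1/2}\mathbf x_1,\dots,\Sigma^{1/2}\mathbf x_n\in\mathbb R^p$ and multipliers $\xi_1,\dots,\xi_n$, the bootstrapped covariance matrix is
\begin{equation}
Q=\sum_{j=1}^n w_j\,\Sigma^{1/2}\mathbf x_j\mathbf x_j^*\Sigma^{1/2},\qquad w_j:=\xi_j^2 .
\end{equation}
Xie \cite{Xie} determined the limit laws of its largest eigenvalue $\lambda_1$. For a fixed multiplier distribution, the fluctuations come entirely from the multipliers, through either their maximum or an average. This suggests a question.

\medskip
\emph{Since the data contribute nothing to these limits, can they be proved without the local theory of random matrices?}
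\medskip

We show that they can.

\subsection{Summary of related results}

Lee and Schnelli \cite{LS} found Weibull fluctuations at the edge of deformed Wigner matrices. Kwak, Lee and Park \cite{KLP} obtained the Weibull and Gaussian limits for $Q$ when $\Sigma=I$. General $\Sigma$ and unbounded weights were treated by Ding, Xie, Yu and Zhou \cite{DXYZ} and by Xie \cite{Xie}, who also gave the conditional limits. These proofs rest on local laws. In \cite{Xie}, one local law is proved for unbounded multipliers, a second is combined with fluctuation averaging in the Weibull regime, and edge rigidity for separable covariance matrices (see \cite{Yang}) is quoted in the Gaussian regime.

Our starting point is the barrier method of Batson, Spielman and Srivastava \cite{BSS}. Srivastava and Vershynin \cite{SV} adapted it to random vectors, Chafa\"\i{} and Tikhomirov \cite{CT} used it to find the first-order limits of extreme eigenvalues, and the recent preprint \cite{Tail} uses it for sub-Gaussian tail bounds. The additive formula for our barriers is that of Voiculescu's $R$-transform \cite{Voi}. Following a level set of the Stieltjes transform is a discrete form of the method of characteristics, used for edge rigidity in \cite{AH}. Describing the limiting edge by a real inverse function is classical \cite{SC,CH}. As in \cite{DXYZ,Xie}, we isolate the heaviest column in the extreme value regimes, and compare $\lambda_1$ with a random edge in the Gaussian regime.

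\subsection{An overview of the results and contributions}

We reprove the main results of \cite{Xie} for the non-spiked model: Theorems 3.1 and 3.6 there and their conditional versions, Theorems 3.3 and 3.8. The contribution is Lemma \ref{lem:barrier}. The motion of one barrier depends on higher moments of the resolvent, which that barrier does not determine. We run three barriers together and recover these moments from divided differences. To our knowledge this device is new. It replaces both local laws, the fluctuation averaging and the quoted rigidity, and its proof uses only a moment bound for quadratic forms and Burkholder's inequality.

Theorems 3.6 and 3.8 of \cite{Xie} also contain clauses on vanishing variance, which are void for a fixed multiplier law. Proposition \ref{prop:moving} covers the Gaussian and Tracy--Widom clauses for laws that depend on $n$. For the latter we quote, as \cite{Xie} does, the Tracy--Widom law for deterministic weights. We do not treat the conditional point mass limit for such laws, or the spiked model.

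Section 2 gives the assumptions, Section 3 the results and Section 4 the plan of the proof. Complete proofs are in Appendices A--D.

\medskip
\noindent\textbf{Conventions.} The constants $c,C>0$ do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$. An event has \emph{high probability} if its complement has probability $O(n^{-q})$ for every $q$. We write $Y\prec a$ or $Y=O_\prec(a)$ if, for every $\epsilon>0$, $|Y|\le n^\epsilon a$ with high probability. Such bounds are uniform in all indices. Symmetric matrices are ordered as quadratic forms, and $\|\cdot\|_F$ is the Frobenius norm. The ordered weights are $w_{(1)}\ge\dots\ge w_{(n)}$.

\section{The model and assumptions}

Fix a small constant $\tau>0$.

\begin{assumption}\label{as:X}
The $p\times n$ matrix $X=(\mathbf x_1,\dots,\mathbf x_n)$ has real i.i.d.\ entries with mean $0$, variance $1/n$ and $\E|\sqrt n x_{ij}|^k\le C_k$ for every $k$. The ratio $\phi=p/n$ and the eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of the deterministic matrix $\Sigma$ lie in $[\tau,\tau^{-1}]$.
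\end{assumption}

\begin{assumption}\label{as:w}
The $w_j$ are independent of $X$ and are i.i.d.\ copies of a variable $w\ge0$ with a fixed continuous distribution function $F$. One of the following holds, with constants $L,t,\mathfrak b,l>0$.
\begin{enumerate}
\item[(a)] $1-F(x)\sim Lx^{-\alpha}$ as $x\to\infty$, where $\alpha>2$.
\item[(b)] $1-F(x)\sim e^{-\mathsf g(x)}$ as $x\to\infty$, where $\mathsf g(x)=tx^\beta-\log L$ and $0<\beta<2$.
\item[(c)] $w\le l$ and $1-F(x)\sim\mathfrak b(l-x)^{d+1}$ as $x\uparrow l$, where $d>-1$.
\end{enumerate}
\end{assumption}

\section{Edge limits of the bootstrapped non-spiked model}

We say that a limit of probabilities also holds \emph{conditionally} if the probabilities given $X$ converge in probability to the same limit.

\subsection{The effect of unbounded multipliers}

Put
\[
\bar\sigma_k=\frac1p\sum_i\sigma_i^k,\qquad \varphi=\phi\bar\sigma_1,\qquad c_0=\frac{\bar\sigma_2\,\E w}{\varphi\bar\sigma_1},\qquad b_n=\inf\{x:1-F(x)\le1/n\}.
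\]

\begin{theorem}\label{thm:unb}
Under Assumption \ref{as:X} and case (a) or (b) of Assumption \ref{as:w},
\begin{equation}\label{eq:unb}
\varphi^{-1}\lambda_1=w_{(1)}+c_0+\OP\big(b_n^{-1}+b_nn^{-1/3}\big).
\end{equation}
Moreover, both unconditionally and conditionally,
\begin{align*}
\PP\big(\lambda_1/(\varphi b_n)\le x\big)&\to\exp(-x^{-\alpha}),&&x\ge0,&&\text{in case (a)},\\
\PP\big(\mathsf g'(b_n)[\varphi^{-1}\lambda_1-b_n-c_0]\le x\big)&\to\exp(-e^{-x}),&&x\in\mathbb R,&&\text{in case (b)}.
\end{align*}
\end{theorem}

Our $\mathsf g$ follows \cite[(2.7)]{Xie}. The formula printed in Theorem 3.1 there misplaces the constant $L$.

\subsection{The effect of bounded multipliers}

For $z$ in the upper half plane $\mathbb C_+$, the system
\begin{equation}\label{eq:system}
m_1=\frac1n\sum_i\frac{\sigma_i}{-z(1+\sigma_im_2)},\qquad m_2=\int\frac{s\,dF(s)}{-z(1+sm_1)}
\end{equation}
has a unique solution in $\mathbb C_+^2$. It is holomorphic in $z$, and $m=p^{-1}\sum_i[-z(1+\sigma_im_2)]^{-1}$ is the Stieltjes transform of a probability measure $\rho$ on $[0,\infty)$ \cite[Propositions 1.1 and 1.2]{CH}. Let $L_+$ be the right endpoint of its support. Values of $m_1,m_2$ at $L_+$ are boundary values. Set
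\[
\mathsf v=\Big(\frac{\sum_i\sigma_i^2(1+\sigma_im_2(L_+))^{-2}}{\sum_i\sigma_i(1+\sigma_im_2(L_+))^{-2}}\Big)^2\operatorname{Var}\Big(\frac w{1+wm_1(L_+)}\Big)
\]
and, when $d>1$,
\begin{align*}
\mathsf s_1&=\int\frac{l^2s^2}{(l-s)^2}\,dF(s),&\mathsf s_2&=\int\frac{ls}{l-s}\,dF(s),\\
\mathsf s_3&=\frac1p\sum_i\frac{\sigma_i^2\mathsf s_1}{(L_+-\sigma_i\mathsf s_2)^2},&\mathsf s_4&=\frac1n\sum_i\frac{\sigma_i}{(L_+-\sigma_i\mathsf s_2)^2}.
\end{align*}
These are the quantities of \cite{Xie}, and we exclude spikes by the same condition.

\begin{assumption}\label{as:reg}
$\min_i|1+\sigma_im_2(L_+)|\ge\tau$.
\end{assumption}

\begin{theorem}\label{thm:bdd}
Under Assumptions \ref{as:X}, \ref{as:w}(c) and \ref{as:reg}, the following limits hold both unconditionally and conditionally.
\begin{enumerate}
\item[(1)] If $d>1$, $\phi\mathsf s_3\le1-\tau$ and $L_+>\sigma_1\mathsf s_2$, then for $x\le0$,
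\[
\PP\Big(\frac{l^2\mathsf s_4(\mathfrak bn)^{1/(d+1)}}{1-\phi\mathsf s_3}(\lambda_1-L_+)\le x\Big)\to\exp(-|x|^{d+1}).
\]
\item[(2)] If $d>1$, and either $\phi\mathsf s_3\ge1+\tau$ or $L_+\le\sigma_1\mathsf s_2$, then $\mathsf v\asymp1$ and, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:clt}
\PP\big(\sqrt{n/\mathsf v}\,(\lambda_1-L_+)\le x\big)\to\Phi(x),\qquad x\in\mathbb R.
\end{equation}
\item[(3)] If $-1<d\le1$, then $\mathsf v\asymp1$ and \eqref{eq:clt} holds.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sign}
Since $\phi\mathsf s_3$ depends on $n$, the strict inequalities in \cite[Theorem 3.6]{Xie} are read with a fixed margin, as in the proof there. That theorem omits the condition $L_+>\sigma_1\mathsf s_2$ from (1). Appendix \ref{sec:example} shows that (1) is false without it, and (2) gives the correct limit when it fails.
\end{remark}

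To obtain $\mathsf v\to0$ one must let $F$ depend on $n$. Some uniformity is then necessary, since a mass $n^{-2}$ placed far to the right moves $L_+$ but not $\lambda_1$. We use the separation on which the proof in \cite{Xie} also relies:
\begin{equation}\label{eq:sep}
1+l\,m_1(L_+)\ge c .
\end{equation}
We shall see that it is automatic in cases (2) and (3) above, and also when $l-\E w\to0$.

\begin{proposition}\label{prop:moving}
Let $F$ depend on $n$, with right endpoint $l\le\tau^{-1}$ and mean $\E w\ge\tau$. Suppose that Assumptions \ref{as:X} and \ref{as:reg} and \eqref{eq:sep} hold, and fix $\iota>0$. If $\mathsf v\ge cn^{-1/3+\iota}$, then \eqref{eq:clt} holds, also conditionally. If $\mathsf v=O(n^{-1/3-\iota})$ and the law of $\sqrt nx_{11}$ is fixed, then $\gamma n^{2/3}(\lambda_1-L_+)$ converges to the Tracy--Widom law $\mathrm{TW}_1$, with $\gamma$ defined in \eqref{eq:gamma}.
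\end{proposition}

\section{Strategy of the proof}

The weights determine an explicit convex function $\cE(y)$, defined to the right of the largest weight. We show that $\lambda_1$ is close to its minimum. If the function built from all but the largest weight is increasing at $w_{(1)}$, then $\lambda_1\approx\cE(w_{(1)})$, and $\lambda_1$ inherits the Fr\'echet, Gumbel or Weibull law of $w_{(1)}$. If the minimum lies well to the right of all the weights, it is a smooth function of an i.i.d.\ average, and the limit is Gaussian.

Appendix A introduces $\cE$. Appendix B proves the barrier lemma, and Appendix C uses it to locate $\lambda_1$ for given weights. Appendix D involves only i.i.d.\ scalars.

\appendix

\section{Preliminaries}

\subsection{Two moment inequalities}

Put $\bz_j=\sqrt n\,\mathbf x_j$. For $q\ge2$, a deterministic matrix $A$ and martingale differences $\eta_k$,
\begin{equation}\label{eq:moments}
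\|\bz_j^*A\bz_j-\tr A\|_{L^q}\le C_q\|A\|_F,\qquad \Big\|\sum_k\eta_k\Big\|_{L^q}^2\le C_q\sum_k\|\eta_k\|_{L^q}^2 .
\end{equation}
The first bound follows from \cite[Lemma 2.7]{BS}. The second is Burkholder's inequality \cite{Bur} followed by Minkowski's. By Markov's inequality, a bound in every $L^q$ gives the same bound in the sense of $\prec$.

\subsection{The edge function}

Let $\mathbf a=(\sqrt{\sigma_i/n})_{i\le p}$, so that $\|\mathbf a\|^2=\varphi\asymp1$. For $y>0$ and $h\ge0$ define
\[
\Lambda(y,h)=\lmax\big(h\operatorname{diag}(\sigma_i)+y\,\mathbf a\mathbf a^*\big)\in[\varphi y,\ \varphi y+\sigma_1h].
\]
This function is convex and homogeneous of degree one. Its value is the unique root above $\sigma_1h$ of
\begin{equation}\label{eq:secular}
\frac1n\sum_i\frac{\sigma_i}{\Lambda-\sigma_ih}=\frac1y .
\end{equation}
With $\varsigma_k=n^{-1}\sum_i\sigma_i^k(\Lambda-\sigma_ih)^{-2}$, differentiation gives
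\begin{equation}\label{eq:partials}
\partial_y\Lambda=\frac1{y^2\varsigma_1}\in\Big[\frac{\Lambda-\sigma_1h}y,\ \varphi\Big],\qquad \partial_h\Lambda=\frac{\varsigma_2}{\varsigma_1}\in[\tau,\tau^{-1}].
\end{equation}
The first range follows from \eqref{eq:secular} and Cauchy--Schwarz. Call $(y,h)$ \emph{regular} if $\Lambda-\sigma_1h\ge cy$. By \eqref{eq:partials}, a regular point with $y\asymp1$ has a neighbourhood of fixed radius consisting of regular points, with a smaller $c$. The second derivatives of $\Lambda$ are bounded there, because the other eigenvalues are at most $\sigma_1h$ by interlacing.

For a nonzero finite measure $\mu$ on $(0,\infty)$ and $y$ to the right of its support, set
\[
h_\mu(y)=\int\frac{ys}{y-s}\,d\mu(s),\qquad \cE_\mu(y)=\Lambda(y,h_\mu(y)).
\]
At the right endpoint of the support we take limits, which may be infinite. We have $h_\mu'=-\int s^2(y-s)^{-2}d\mu$ and $h_\mu''=2\int s^2(y-s)^{-3}d\mu$. By \eqref{eq:partials} and the convexity of $\Lambda$,
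\begin{equation}\label{eq:Eprime}
\cE_\mu'=\partial_y\Lambda+h_\mu'\,\partial_h\Lambda=\frac{1+y^2h_\mu'\varsigma_2}{y^2\varsigma_1},\qquad \cE_\mu''\ge\tau h_\mu''>0 .
\end{equation}

\begin{lemma}\label{lem:edge}
Let $F$ be any probability law on $(0,\infty)$ with finite right endpoint $l$, and let $y_*$ be the unique minimizer of $\cE_F$ on $[l,\infty)$. Then
\[
L_+=\cE_F(y_*),\qquad m_1(L_+)=-1/y_*,\qquad m_2(L_+)=-h_F(y_*)/L_+ .
\]
\end{lemma}

\begin{proof}
With $A=-m_1$, $B=-m_2$ and $\zeta=1/z$, the system \eqref{eq:system} reads
\begin{equation}\label{eq:AB}
A=\frac\zeta n\sum_i\frac{\sigma_i}{1-\sigma_iB},\qquad B=\zeta\int\frac{s\,dF(s)}{1-sA}.
\end{equation}
The implicit function theorem gives a power series solution $A=\varphi\zeta+\cdots$, $B=(\E w)\zeta+\cdots$ near $\zeta=0$. By uniqueness it equals $(-m_1,-m_2)$ for large imaginary $z$, and hence wherever $z\in\mathbb C_+$ and $\zeta$ lies inside the disc of convergence.

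Expand the fractions in \eqref{eq:AB} geometrically and iterate from $(0,0)$. The iterates have nonnegative coefficients, which increase to those of $A$ and $B$. Therefore the series $A$ converges at $\zeta=1/E>0$ if and only if \eqref{eq:AB} has a solution there with $0<A\le1/l$ and $0<B<1/\sigma_1$. Indeed, such a solution bounds all the iterates, and conversely the sums of the series give such a solution by monotone convergence. Writing $A=1/y$, the equations say that $B=h_F(y)/E$ and, by \eqref{eq:secular}, that $E=\cE_F(y)$. Thus the series converges exactly when $E\ge\cE_F(y_*)$.

The coefficients of $-m=\zeta p^{-1}\sum_i(1-\sigma_iB)^{-1}$ are the moments of $\rho$, and they agree with those of $A$ up to bounded factors. Comparing radii of convergence gives $L_+=\cE_F(y_*)$. At $E=L_+$ the only solution is $y=y_*$. Both series converge uniformly on $|\zeta|\le1/L_+$, which gives the boundary values.
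\end{proof}

\section{The three-barrier lemma}

Let $H_0$ be a deterministic symmetric $p\times p$ matrix, let $N\le n$, and let $v_1,\dots,v_N>0$ be deterministic. Put $H_k=H_0+\sum_{j\le k}v_j\bz_j\bz_j^*$. The \emph{barrier} at level $s>0$ is the unique number $u_k(s)>\lmax(H_k)$ such that
\[
\tr R_k(s)=s,\qquad R_k(s):=(u_k(s)-H_k)^{-1}.
\]
As the inverse of a convex decreasing function, $u_k$ is convex and decreasing. We compare it with
\[
K_k(s)=u_0(s)+\sum_{j\le k}\theta_j(s),\qquad \theta_j(s)=\frac1{v_j^{-1}-s}.
\]

Fix $T>1$. For a given $k$, write $u^->u^0>u^+$ for the barriers at the levels $T-1,T,T+1$, and $R^-\le R^0\le R^+$ for their resolvents, which commute. Let $\omega^-=u^--u^0$ and $\omega^+=u^0-u^+$. The resolvent identity gives $\tr R^\pm R^0=1/\omega^\pm$ and $R^+-R^-=(\omega^-+\omega^+)R^-R^+$. Hence
\begin{equation}\label{eq:divided}
\tr R^-R^0=\frac1{\omega^-},\qquad \tr R^-R^0R^+=\frac{\omega^--\omega^+}{\omega^-\omega^+(\omega^-+\omega^+)} .
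\end{equation}

\begin{lemma}\label{lem:barrier}
Fix $\epsilon>0$ and let $c_*=10^{-3}$. Suppose that $(T+1)\max_jv_j<1$ and
\[
K_N''\le c_*\ \text{ on }[T-1,T+1],\qquad \Delta:=-K_N'(T)\ge n^\epsilon .
\]
Then, for $s\in\{T-1,T,T+1\}$,
\[
u_N(s)-K_N(s)\prec\Delta^{-1/2},\qquad \|R_N(s)\|_F\prec\Delta^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_k=-K_k'(T)$. Since $\theta_k'=\theta_k^2$ and $u_0''\ge0$, on $[T-1,T+1]$ we have
\begin{equation}\label{eq:basic}
\Delta_{k-1}-\Delta_k=\theta_k(T)^2,\qquad 0\le K_k''\le c_*,\qquad 2\sum_k\theta_k^3\le c_* .
\end{equation}
In particular $\Delta_k\ge\Delta$ and $\theta_k\le1/10$, and so $\theta_k(s)\le2\theta_k(T)$. Call $k$ \emph{good} if $|u_k(s)-K_k(s)|\le c_*$ at all three levels.

\medskip
\noindent\textbf{Step 1: the gaps control the resolvent.} Let $k$ be good. By Taylor's formula, $\omega^\pm=\Delta_k+O(1)$ and $\omega^--\omega^+\le5c_*$. Since $\tr(R^-)^3\le\tr R^-R^0R^+$, \eqref{eq:divided} gives
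\[
(\omega^-+\omega^+)^3\tr(R^-)^3\le5c_*(4+o(1))\le1/8 .
\]
Thus $(\omega^-+\omega^+)\|R^-\|\le1/2$, and $R^+=R^-\big(1-(\omega^-+\omega^+)R^-\big)^{-1}\le2R^-$. The three resolvents are therefore comparable. By \eqref{eq:divided}, each of them satisfies
\begin{equation}\label{eq:traces}
\tr R^2\asymp\Delta_k^{-1},\qquad \tr R^3\le C\Delta_k^{-3}.
\end{equation}

\medskip
\noindent\textbf{Step 2: adding one column.} Work on the event that $k-1$ is good, which is independent of $\bz=\bz_k$. Fix one of the three levels $s$. Abbreviate $R=R_{k-1}(s)$, $\theta=\theta_k(s)$, $D=\Delta_{k-1}$, and set
\[
Y_k=\bz^*R\bz-s,\qquad Z_k=\frac{\bz^*R^2\bz}{\tr R^2}-1 .
\]
Both variables are centred given the earlier columns. We have $\|R^2\|_F\le(\tr R^3)^{2/3}$ and $\|R^3\|_F\le\tr R^3$. So by \eqref{eq:moments} and \eqref{eq:traces}, given the earlier columns,
\begin{equation}\label{eq:YZ}
\|Y_k\|_{L^q}\le C_qD^{-1/2},\qquad \|Z_k\|_{L^q}\le C_qD^{-1},\qquad \|\bz^*R^3\bz\|_{L^q}\le C_qD^{-3}.
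\end{equation}

Let $\delta=u_k(s)-u_{k-1}(s)\ge0$ and $\widetilde R=(u_k(s)-H_{k-1})^{-1}=R(1+\delta R)^{-1}$. The Sherman--Morrison formula gives $R_k(s)=\widetilde R+\widetilde R\bz\bz^*\widetilde R/(v_k^{-1}-\bz^*\widetilde R\bz)$. Since $\tr R_k(s)=\tr R$, taking traces yields
\begin{equation}\label{eq:shift}
\delta\,\tr R\widetilde R=\frac{\bz^*\widetilde R^2\bz}{\theta^{-1}-Y_k+\bz^*(R-\widetilde R)\bz}.
\end{equation}
The left side is at least $\delta\tr R^2/(1+\delta\|R\|)$. With high probability the right side is at most $2\theta\tr R^2$. As $\|R\|\le C/D\to0$, it follows that $\delta\le3\theta$. Now insert
\[
0\le R-\widetilde R\le\delta R^2,\qquad R^2-2\delta R^3\le\widetilde R^2\le R\widetilde R\le R^2
\]
into \eqref{eq:shift} and divide by $\tr R^2$. By \eqref{eq:traces} and \eqref{eq:YZ},
\begin{equation}\label{eq:increment}
\delta=\theta\,\frac{1+Z_k+O_\prec(\theta D^{-2})}{1-\theta Y_k+O_\prec(\theta^2D^{-1})}
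=\theta+\big(\theta Z_k+\theta^2Y_k\big)+O_\prec\big(\theta^2D^{-3/2}+\theta^3D^{-1}\big).
\end{equation}

\medskip
\noindent\textbf{Step 3: summation.} By the first identity in \eqref{eq:basic}, for $a>1$,
\[
\sum_k\theta_k(s)^2\Delta_{k-1}^{-a}\le4\int_\Delta^\infty x^{-a}\,dx=C_a\Delta^{1-a}.
\]
Multiply \eqref{eq:increment} by the indicator that $k-1$ is good, and sum over $k$. Since $\sum_k\theta_k^3\le1$, the remainders contribute $O_\prec(\Delta^{-1/2})$ in total. The middle terms are martingale differences. By \eqref{eq:YZ}, their squared $L^q$ norms add up to at most
\[
C_q\sum_k\big(\theta_k^2\Delta_{k-1}^{-2}+\theta_k^4\Delta_{k-1}^{-1}\big)\le C_q\Delta^{-1}.
\]
By \eqref{eq:moments}, all their partial sums are $O_\prec(\Delta^{-1/2})$.

Fix $0<\epsilon'<\epsilon/2$. By a union bound, the following holds with high probability for all $k$ and all three levels: if $0,\dots,k-1$ are good, then $|u_k(s)-K_k(s)|\le n^{\epsilon'}\Delta^{-1/2}\le c_*$. Since $0$ is good, every $k$ is good by induction. This proves the first claim, and \eqref{eq:traces} gives the second.
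\end{proof}

\section{Location of the largest eigenvalue}

\begin{proposition}\label{prop:location}
Suppose that Assumption \ref{as:X} holds and that the weights $w_j>0$ are deterministic. In each case below assume that $(y,h_\mu(y))$ is regular.
\begin{enumerate}
\item[(a)] Let $\mu=n^{-1}\sum_{j\ge2}\delta_{w_{(j)}}$ and $y=w_{(1)}$. If $\cE_\mu'(y)\ge c$ and $y-w_{(2)}\ge n^{-1/2+c}y$, then $\lambda_1-\cE_\mu(y)\prec yn^{-1/2}$.
\item[(b)] Let $\mu=n^{-1}\sum_{j\ge1}\delta_{w_j}$. If $\cE_\mu'(y)=0$ and $w_{(1)}\le(1-c)y$, then $\lambda_1-\cE_\mu(y)\prec yn^{-2/3}$.
\end{enumerate}
The bounds are uniform over all such weights.
\end{proposition}

\begin{proof}
We may assume $c<1/2$ and, after dividing the weights by $y$, that $y=1$. Relabel the columns so that $\mu=n^{-1}\sum_{j\le N}\delta_{w_j}$, with $N=n-1$ in (a) and $N=n$ in (b). Write $h=h_\mu(1)$ and $E=\cE_\mu(1)$. For a scale $M$ chosen below, take $v_j=w_j/M$ and $H_0=-(nE/M)\Sigma^{-1}$. After all $n$ columns have been added, $H_n=(n/M)\Sigma^{-1/2}(Q-E)\Sigma^{-1/2}$. Comparing Rayleigh quotients gives
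\begin{equation}\label{eq:convert}
|\lambda_1-E|\le\sigma_1(M/n)\,|\lmax(H_n)| .
\end{equation}
Let $\kappa$ be the inverse of $G(x)=n^{-1}\sum_i(x+E/\sigma_i)^{-1}$, $x>-E/\sigma_1$. Then
\[
K_N(s)=\frac nMf\Big(\frac sM\Big),\qquad f(r)=\kappa(r)+\frac1n\sum_{j\le N}\frac{w_j}{1-rw_j}.
\]
By \eqref{eq:secular}, $G(-h)=1$, and by regularity each term $(E/\sigma_i-h)^{-1}$ is bounded. With H\"older's inequality, this gives $-G'\asymp G''\asymp1$ in a fixed neighbourhood of $-h$. Hence $-\kappa'\asymp\kappa''\asymp1$ in a fixed neighbourhood of $1$. Moreover $\kappa(1)=-h$ and $\kappa'(1)=-1/\varsigma_2$, so \eqref{eq:Eprime} gives
\begin{equation}\label{eq:f}
f(1)=0,\qquad -f'(1)=\frac1{\varsigma_2}+h_\mu'(1)=\frac{\varsigma_1}{\varsigma_2}\,\cE_\mu'(1).
\end{equation}
Let $\epsilon>0$ be arbitrarily small.

\medskip
(a) Put $q_j=w_j/(1-w_j)\le n^{1/2-c}$ for $j\le N$. By \eqref{eq:f}, $-f'(1)=-\kappa'(1)-n^{-1}\sum q_j^2$ is bounded below by a positive constant. Thus $-f'(1)\asymp1$, $\sum q_j^2\le Cn$ and $\sum q_j^3\le Cn^{3/2-c}$.

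Take $T=M=n^{1/2-\epsilon}$ with $\epsilon<c/3$. For $|r-1|\le1/M$ we have $0<w_j/(1-rw_j)\le2q_j$. Hence $K_N''\le CM^{-3}n^{3/2-c}\to0$ on $[T-1,T+1]$, while $\Delta\asymp n/M^2=n^{2\epsilon}$. Lemma \ref{lem:barrier} applies, and $K_N(T)=0$. Since $\bz_n$ is independent of $H_N$, the lemma and \eqref{eq:moments} show that, with high probability, the outer barriers of $H_N$ satisfy
\[
|u^\pm|\le Cn^{2\epsilon},\qquad \bz_n^*R^\pm\bz_n=T\pm1+o(1).
\]
Now $H_n=H_N+T^{-1}\bz_n\bz_n^*$. A number $u>\lmax(H_N)$ therefore exceeds $\lmax(H_n)$ exactly when $\bz_n^*(u-H_N)^{-1}\bz_n<T$. So $u^+\le\lmax(H_n)<u^-$, and \eqref{eq:convert} gives $|\lambda_1-E|\le Cn^{-1/2+\epsilon}$.

\medskip
(b) Here $f(1)=f'(1)=0$, and $f''\asymp1$ in a fixed neighbourhood of $1$. Take $M=n^{1/3+\epsilon}$ and $T=M-n^{10\epsilon}$. Then $K_N(M)=K_N'(M)=0$ and $K_N''\asymp n^{-3\epsilon}$ on $[T-1,M]$. Hence $\Delta\asymp n^{7\epsilon}$ and $K_N(T+1)\asymp n^{17\epsilon}$.

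Lemma \ref{lem:barrier} locates the three barriers of $H_n$ up to $O_\prec(n^{-7\epsilon/2})$, which is negligible compared with $K_N''$. So with high probability,
\[
u^+\asymp n^{17\epsilon},\qquad \omega^\pm\asymp n^{7\epsilon},\qquad \omega^--\omega^+\asymp n^{-3\epsilon}.
\]
By \eqref{eq:divided},
\[
\frac1{u^+-\lmax(H_n)}=\|R^+\|\ge\frac{\tr R^-R^0R^+}{\tr R^-R^0}=\frac{\omega^--\omega^+}{\omega^+(\omega^-+\omega^+)}\asymp n^{-17\epsilon}.
\]
Thus $|\lmax(H_n)|\le Cn^{17\epsilon}$, and \eqref{eq:convert} gives $|\lambda_1-E|\le Cn^{-2/3+18\epsilon}$.
\end{proof}

\section{Proofs of the results of Section 3}

We apply Proposition \ref{prop:location} given the weights, on events of probability $1-o(1)$.

In each regime other than the Tracy--Widom one, we show that the normalized eigenvalue $V_n$ equals $W_n+\oP(1)$, where $W_n$ depends only on the weights and has the claimed continuous limit law. This also proves the conditional limit. Indeed, $W_n$ is independent of $X$, so for $\eta>0$,
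\[
\PP(W_n\le x-\eta)-e_n\le\PP(V_n\le x\mid X)\le\PP(W_n\le x+\eta)+e_n,
\]
where $e_n=\PP(|V_n-W_n|>\eta\mid X)$ has mean $o(1)$.

The variables $1-F(w_j)$ are i.i.d.\ uniform. Hence $n(1-F(w_{(i)}))$, $i=1,2$, converge jointly in law to the first two points $0<\Gamma_1<\Gamma_2$ of a unit Poisson process. In cases (a), (b) and (c) respectively, this gives the joint limits
\begin{equation}\label{eq:evt}
\begin{gathered}
w_{(i)}/b_n\Rightarrow\Gamma_i^{-1/\alpha},\qquad \mathsf g'(b_n)(w_{(i)}-b_n)\Rightarrow-\log\Gamma_i,\\
(\mathfrak bn)^{1/(d+1)}(w_{(i)}-l)\Rightarrow-\Gamma_i^{1/(d+1)}.
\end{gathered}
\end{equation}
For $i=1$ these are the Fr\'echet, Gumbel and Weibull laws of Section 3.

\subsection{Proof of Theorem \ref{thm:unb}}

Take $\mu$ and $y=w_{(1)}$ as in Proposition \ref{prop:location}(a). In case (a), $b_n\asymp n^{1/\alpha}$. In case (b), $b_n^\beta\asymp b_n\mathsf g'(b_n)\asymp\log n$. By \eqref{eq:evt}, both $y/b_n$ and $b_n/y$ are $\OP(1)$, and $1-w_{(2)}/y\ge(\log n)^{-2}$ with probability $1-o(1)$. If this holds and $y\ge2\eta b_n$, then splitting the weights at $y/2$ gives
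\[
S:=\frac1n\sum_{j\ge2}\frac{w_{(j)}^2}{(1-w_{(j)}/y)^2}\le\frac4n\sum_jw_j^2+\frac{\log^4n}n\sum_jw_j^2\,\mathbf 1(w_j>\eta b_n).
\]
For each fixed $\eta>0$, in both cases, $\E[w^2\mathbf 1(w>\eta b_n)]$ is bounded by a negative power of $n$. Hence $S=\OP(1)$. Since $ys/(y-s)=s+s^2/(y-s)$ and $b_n=o(\sqrt n)$,
\[
h:=h_\mu(y)=\frac1n\sum_{j\ge2}w_{(j)}+O(S/y)=\E w+\OP(b_n^{-1}),\qquad h_\mu'(y)=-S/y^2=\oP(1).
\]
With probability $1-o(1)$ we thus have $\Lambda(y,h)-\sigma_1h\ge\varphi y/2$ and, by \eqref{eq:partials}, $\cE_\mu'(y)\ge\varphi/4$. Proposition \ref{prop:location}(a) gives $\lambda_1=\Lambda(y,h)+\OP(b_nn^{-1/3})$. Finally, by \eqref{eq:secular} and $\Lambda=\varphi y+O(h)$,
\[
\Lambda=\frac yn\sum_i\frac{\sigma_i}{1-\sigma_ih/\Lambda}=\varphi y+\frac{\bar\sigma_2}{\bar\sigma_1}h+O(h^2/y).
\]
This proves \eqref{eq:unb}. Its error is $\oP(b_n)$ in case (a). In case (b) it is $\oP(1/\mathsf g'(b_n))$, because $\mathsf g'(b_n)/b_n\asymp b_n^{\beta-2}\to0$. The limit laws follow from \eqref{eq:evt}. \qed

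\subsection{Proof of Theorem \ref{thm:bdd}}

Let $y_*$ be as in Lemma \ref{lem:edge}. Since $h_F(2l)\le2l$, we have $\varphi l\le\varphi y_*\le L_+\le\cE_F(2l)\le C$. Assumption \ref{as:reg} gives $L_+-\sigma_1h_F(y_*)\ge\tau L_+$, so $(y_*,h_F(y_*))$ is regular. Also, $-h_F'(l)=\int s^2(l-s)^{-2}dF$ is finite exactly when $d>1$. In that case $h_F(l)=\mathsf s_2$ and $-l^2h_F'(l)=\mathsf s_1$.

\medskip
\noindent\textbf{Part (1).} Since $\cE_F(l)\ge L_+>\sigma_1\mathsf s_2$, at the point $(l,\mathsf s_2)$ we have $\mathsf s_1\varsigma_2\le\phi\mathsf s_3<1$. By \eqref{eq:Eprime}, $\cE_F'(l)>0$. Therefore $y_*=l$, $L_+=\cE_F(l)$ and
\begin{equation}\label{eq:slope}
\cE_F'(l)=\frac{1-\phi\mathsf s_3}{l^2\mathsf s_4}=(1-\phi\mathsf s_3)\,\partial_y\Lambda\asymp1 .
\end{equation}

Take $\mu$ and $y=w_{(1)}$ as in Proposition \ref{prop:location}(a), and put $\nu=n^{-1/(d+1)}$. By \eqref{eq:evt}, $l-y=\OP(\nu)$ and $J:=(l-w_{(2)})/(y-w_{(2)})=\OP(1)$. As $d>1$, the gap condition of the proposition holds with probability $1-o(1)$ for small $c$. We claim that
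\begin{equation}\label{eq:lln}
\sup_{y\le x\le l}|h_\mu'(x)-h_F'(l)|=\oP(1).
\end{equation}
Fix $\eta>0$. By the law of large numbers, the contribution to $h_\mu'(x)$ of the weights below $l-\eta$ converges, uniformly in $x$, to the corresponding part of $h_F'(l)$. For $j\ge2$ we have $l-w_{(j)}\le J(x-w_{(j)})$. So the other weights contribute at most
\[
J^2\cdot\frac1n\sum_j\frac{w_j^2}{(l-w_j)^2}\,\mathbf 1(w_j>l-\eta)
\]
in absolute value. The mean of this average tends to $0$ with $\eta$, which proves \eqref{eq:lln}.

Since $\mathsf s_1<\infty$, Chebyshev's inequality gives $h_\mu(l)=\mathsf s_2+\OP(n^{-1/2})$. Here the omitted top weight accounts for only $\OP(1/(n\nu))$. With \eqref{eq:lln} we obtain
\[
h_\mu(y)=\mathsf s_2+h_F'(l)(y-l)+\oP(\nu).
\]
So $(y,h_\mu(y))$ is regular with probability $1-o(1)$, and $\cE_\mu'(y)=\cE_F'(l)+\oP(1)$. Proposition \ref{prop:location}(a) and a Taylor expansion of $\Lambda$ at $(l,\mathsf s_2)$ give
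\[
\lambda_1=L_++\cE_F'(l)\,(w_{(1)}-l)+\oP(\nu).
\]
Part (1) follows from \eqref{eq:evt} and \eqref{eq:slope}.

\medskip
\noindent\textbf{Parts (2) and (3).} We first show that $y_*\ge l+c$, which is equivalent to \eqref{eq:sep}. For $y>y_*$ we have $\cE_F'(y)>0$, so by \eqref{eq:partials} and \eqref{eq:Eprime},
\begin{equation}\label{eq:hbound}
\int\frac{s^2}{(y-s)^2}\,dF(s)\le\varphi/\tau .
\end{equation}
If $d\le1$, the integral diverges as $y\downarrow l$, and the claim follows. If $d>1$, suppose that $y_*\to l$ along a subsequence. Then $h_F(y_*)\to\mathsf s_2$ and $-y_*^2h_F'(y_*)\to\mathsf s_1$. Regularity gives $L_+-\sigma_1\mathsf s_2\ge c$ for large $n$. Together with $\cE_F'(y_*)\ge0$, it also gives $\phi\mathsf s_3=-y_*^2h_F'(y_*)\varsigma_2+o(1)\le1+o(1)$. This contradicts both alternatives in (2).

Thus $y_*\ge l+c$ and $\cE_F'(y_*)=0$. Let $\mu$ now be the empirical law of all the weights. As averages of bounded i.i.d.\ variables, $h_\mu(y_*)$ and $h_\mu'(y_*)$ are within $\OP(n^{-1/2})$ of $h_F(y_*)$ and $h_F'(y_*)$. Hence $\cE_\mu'(y_*)=\OP(n^{-1/2})$. With probability $1-o(1)$, $\cE_\mu''\ge\tau h_\mu''\ge c$ in a fixed neighbourhood of $y_*$. So $\cE_\mu$ has a critical point $\widehat y=y_*+\OP(n^{-1/2})$, and by convexity $\widehat L_+:=\cE_\mu(\widehat y)=\cE_\mu(y_*)+\OP(n^{-1})$. Expanding $\Lambda$ in $h$ at $(y_*,h_F(y_*))$ gives
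\begin{equation}\label{eq:linear}
\widehat L_+-L_+=\frac{\varsigma_2}{\varsigma_1}\cdot\frac1n\sum_j\Big(\frac{y_*w_j}{y_*-w_j}-h_F(y_*)\Big)+\OP(n^{-1}).
\end{equation}
By Lemma \ref{lem:edge}, the main term has variance $\mathsf v/n$. Also $\mathsf v\asymp\operatorname{Var}w$, since $s\mapsto y_*s/(y_*-s)$ has derivative of order one on $[0,l]$. The point $(\widehat y,h_\mu(\widehat y))$ is regular with probability $1-o(1)$. So Proposition \ref{prop:location}(b) gives, for every $\epsilon>0$,
\begin{equation}\label{eq:rigid}
\lambda_1=\widehat L_++\OP(n^{-2/3+\epsilon}).
\end{equation}
The central limit theorem for bounded triangular arrays now yields \eqref{eq:clt}. \qed

\subsection{Proof of Proposition \ref{prop:moving}}

The proofs of \eqref{eq:linear} and \eqref{eq:rigid} used only regularity and the bounds $\E w\ge c$ and $l+c\le y_*\le C$. They therefore apply under \eqref{eq:sep}. Note also that \eqref{eq:hbound} and Jensen's inequality give $y_*-\E w\ge c$, so \eqref{eq:sep} does hold when $l-\E w\to0$.

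If $\mathsf v\ge cn^{-1/3+\iota}$, both error terms are $\oP(\sqrt{\mathsf v/n})$ for small $\epsilon$. Lindeberg's condition holds because the summands are bounded and $n\mathsf v\to\infty$. This proves \eqref{eq:clt}.

If $\mathsf v=O(n^{-1/3-\iota})$, then \eqref{eq:linear} gives $\widehat L_+-L_+=\oP(n^{-2/3})$. Let $\widehat m_1,\widehat m_2$ and the density $\widehat\rho$ be defined by \eqref{eq:system} with $\mu$ in place of $F$. By Lemma \ref{lem:edge}, $\widehat L_+$ is the right edge of $\widehat\rho$, and with probability $1-o(1)$,
\[
w_{(1)}\le C,\qquad \frac1n\sum_jw_j\ge c,\qquad 1+w_{(1)}\widehat m_1(\widehat L_+)\ge c,\qquad 1+\sigma_1\widehat m_2(\widehat L_+)\ge c .
\]
We now quote the same input as \cite[Section D.2]{Xie}. For deterministic weights satisfying these four bounds, $\gamma n^{2/3}(\lambda_1-\widehat L_+)\Rightarrow\mathrm{TW}_1$, where $\gamma\asymp1$ is defined by
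\begin{equation}\label{eq:gamma}
\phi\,\widehat\rho(\widehat L_+-x)\sim\pi^{-1}\gamma^{3/2}\sqrt x,\qquad x\downarrow0 .
\end{equation}
See \cite[Lemma 2.6 and Theorem 2.7]{Yang}, and \cite[Corollary III.3]{DY} with the discussion of regular edges in Appendix A there. The factor $\phi$ appears because $\widehat\rho$ describes $p$ eigenvalues. Averaging over the weights completes the proof. \qed

\subsection{The sign condition in the Weibull regime}\label{sec:example}

Take $\Sigma=I$, $\phi=1/2$ and $w=1-\eta U$, where $U$ has density $3u^2$ on $[0,1]$ and $\eta>0$ is a small constant. Then $l=1$, $d=2$ and $\Lambda(y,h)=y/2+h$. Lemma \ref{lem:edge} gives $L_+\le\cE_F(2)\le3$ and $1+m_2(L_+)=y_*/(2L_+)\ge1/6$, so Assumption \ref{as:reg} holds.

As $\eta\to0$, we have $\mathsf s_1\sim3/\eta^2$ and $\mathsf s_2\sim3/(2\eta)$, so $\phi\mathsf s_3\to2/3$. For small $\eta$, therefore, $\phi\mathsf s_3<3/4$ but $L_+<\mathsf s_2$. By Theorem \ref{thm:bdd}(2), $\PP(\lambda_1\le L_+)\to1/2$, whereas the Weibull limit would give $1$. This justifies Remark \ref{rem:sign}.

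\end{document}
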